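# Optimal placement of processors on a ring in a model of asynchronous data flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which order processors of given speeds should be placed on a ring so that, in the data flow model of Barnard, Huang, and Hauck, they finish a job as early as possible on average. We treat one-to-one coupling between neighbors ($\beta=1$) and equal batches of data that start in the first stage. For arbitrary positive speeds, we construct a *riffle* that is optimal up to an explicit error. It interleaves the fastest processors, in decreasing order of speed, with the others, in increasing order. For $N$ processors with $O(N)$ stages and $O(N)$ units of data each, the error is $O(\sqrt{N\log N})$ stage times, while the order can change the mean by an amount proportional to $N$. We then take the continuum limit, assuming that the ordered stage times converge uniformly to a continuous, strictly monotone function. In this limit the sorted (organ-pipe) arrangement is never optimal. Its idle time exceeds the optimum by a factor of at most the golden ratio, and this constant is sharp. Interleaving is also necessary: speeds sampled from a fixed continuous profile are never asymptotically optimal.

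## 1. Introduction

The processors of a large computer do not all run at the same speed. When a code synchronizes only with neighbors, the delay caused by a slow processor spreads through the machine at a finite rate. Such delays have been studied with max-plus recursions [2] and with random task times [11].

Barnard, Huang, and Hauck [3] proposed a deterministic model in which data flows through the stages of a computation and is throttled when a processor or its neighbors run short of it. They formally derived a continuum limit, governed by a speed profile $\alpha(x)$, and computed how local slowdowns spread. Hauck, Herty, and Visconti [9] constructed front solutions of that limit and compared policies for adjusting the speeds. A related queuing model appears in [4].

We consider a question that, to our knowledge, has not been posed for this model. The hardware fixes the speeds, but the user decides which processor handles which part of the problem. *In what order should the processors be placed?* To leading order, the slowest processor determines when the last one finishes. The order does affect the mean completion time, which measures the processor-hours consumed if each processor is released when it is done.

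The natural guess is to sort, so that neighbors have similar speeds. This gives the organ-pipe arrangement, which solves many extremal problems on lines and cycles [8, 12] and is the shape of the speed profiles in Examples 1–3 of [3]. We show that the guess is wrong in general. Our results concern the ring with $\beta=1$ and equal batches loaded into the first stage.

- For arbitrary speeds, a nearly optimal order is obtained by cutting the sorted list at an explicit point, reversing the fast part, and merging the two parts by an explicit rule (Theorem 3.2).
- For a continuous spread of speeds (Hypothesis 4.1), we find the limiting optimal idle time. Sorting loses a factor strictly greater than $1$ and at most $(1+\sqrt5)/2$, and the upper bound is sharp (Theorem 4.2).
- Under the same hypothesis, every asymptotically optimal sequence of arrangements obeys the merging rule in the limit (Theorem 4.3). Hence the best machine is not described by any continuous profile $\alpha(x)$ (Corollary 4.4).

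The closest earlier result is the symmetrization inequality of Giarrusso and Nunziante [7], made quantitative in [1]. In one dimension, it says that if $S$ vanishes at the ends of an interval and the distribution of $|S'|$ is prescribed, then $\int S$ is largest when the steepest slopes are next to the ends. This corresponds to an infinitely long job in our problem. For a finite job with a small batch, the formal analogue is to maximize $\int S(x,z)\,dx$ at a fixed $z$ over rearrangements of the source in
$$\partial_zS+|\partial_xS|=\sigma(x),\qquad S(x,0)=0.$$
Comparisons of Hamilton–Jacobi Cauchy problems with symmetrized ones are given in [5, 6]. In our problem, however, neither monotone rearrangement is extremal, and the optimum is a fine mixture, as often happens in optimal design [10].

In Section 2, we recall the discrete model and reduce its completion times to a path problem. In Section 3, we construct the riffle and prove that it is nearly optimal. Section 4 treats the continuum limit, and Section 5 gives examples. The comparison argument behind the reduction is in Appendix A.

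## 2. The discrete model

### 2.1. Dynamics and completion times

Consider $N\ge3$ processors at the sites $i\in\mathbb Z/N\mathbb Z$ and a job with $K\ge2$ stages. Let $q_{i,k}(t)$ be the data in stage $k$ at site $i$. Let $a_i>0$ be the maximum throughput and $q_*>0$ the self-throttling threshold. For $\beta=1$, the model of [3, Section 2] is
$$\dot q_{i,k}=F_{i,k-1}-F_{i,k},\qquad F_{i,k}=a_i\,w\Big(\min_{|j-i|\le1}\frac{Q_{j,k}-Q_{i,k+1}}{q_*}\Big),\qquad 1\le k\le K,$$
where $w(y)=\max\{0,\min\{1,y\}\}$ and
$$Q_{i,k}(t)=\sum_{l=k}^Kq_{i,l}(t)+\int_0^tF_{i,K}(t')\,dt' .$$

Each processor starts with a batch $Mq_*$ in its first stage, where $M\ge2$. The other stages start empty, and $F_{i,0}=0$. We call $\tau_i=q_*/a_i$ the *stage time* and set $U_{i,k}=Q_{i,k+1}/q_*$. Then $U_{i,0}\equiv M$ and
$$\tau_i\dot U_{i,k}=w\Big(\min_{|j-i|\le1}U_{j,k-1}-U_{i,k}\Big),\qquad U_{i,k}(0)=0,\qquad 1\le k\le K. \tag{2.1}$$

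Self-throttling prevents a processor from emptying in finite time. We therefore call it finished when at most $q_*$ of its data remains, and define
$$C_i=\inf\{t:U_{i,K}(t)\ge M-1\},\qquad \overline C=\frac1N\sum_iC_i .$$
An *arrangement* assigns $N$ given processors to the $N$ sites. The problem is to minimize $\overline C$ over all arrangements.

### 2.2. Critical chains

A *chain* is a sequence of sites $i_1,\dots,i_k$ in which consecutive terms are equal or adjacent. For $p\ge0$, let
$$W_{i,k}(p)=\max_{i_1,\dots,i_k=i}\Big\{\sum_{l=1}^k\tau_{i_l}+p\max_l\tau_{i_l}\Big\},\qquad W_i=W_{i,K}(M).$$
Longest-path formulas of this type are standard for max-plus systems [2]. The next result shows that this one approximates (2.1) uniformly over all arrangements. It is proved in Appendix A.

**Proposition 2.1.** *Let $\tau_{\max}=\max_i\tau_i$ and $\ell=\log(6M)$. For every arrangement and every $i$,*
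$$|C_i-W_i|\le E:=\tau_{\max}\big(2\sqrt{K\ell}+3\ell\big).$$

We will use the notation
$$H=K+M,\qquad R=K-1,\qquad \sigma_i=\tau_{\max}-\tau_i,\qquad \Delta=\max_i\sigma_i,\qquad S_i=H\tau_{\max}-W_i .$$
We call $\sigma_i$ the *slack*, so faster processors have larger slack. The *saving* $S_i$ is measured against a machine that runs everywhere at the slowest speed. Extend $\sigma$ periodically to $\mathbb Z$, and write $[i,j]$ for the integer interval with endpoints $i$ and $j$, in either order.

**Lemma 2.2.** *We have*
$$S_i=\min_{|j-i|\le R}L(i,j),\qquad L(i,j):=H\sigma_j+\sum_{l\in[i,j]}(\sigma_l-\sigma_j).$$
*The minimum is attained at some $j$ with $\sigma_j=\min_{[i,j]}\sigma$. It is nondecreasing in each slack.*

*Proof.* By definition, $S_i$ is the minimum of $\sum_k\sigma_{i_k}+M\min_k\sigma_{i_k}$ over chains of $K$ terms that end at $i$. This gives the monotonicity. We may lift the chains to $\mathbb Z$. The chain that waits at $j$ and then moves straight to $i$ has value at most $L(i,j)$.

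Conversely, let $j$ be a site of least slack on an optimal chain. The value of that chain is $H\sigma_j+\sum_k(\sigma_{i_k}-\sigma_j)$. This is at least $L(i,j)$, because the chain visits all of $[i,j]$. ∎

## 3. The optimal arrangement

By Lemma 2.2, fast processors shield the rest of the ring from a slow one, since a chain that crosses them accumulates slack. This suggests placing the fastest processors next to the slowest. But a slow processor placed behind too much shielding becomes a source of delay itself. The construction below balances the two effects.

### 3.1. Riffles

Rank the processors so that $\sigma_{(1)}\ge\dots\ge\sigma_{(N)}=0$, breaking ties in a fixed way. We always rotate the ring so that rank $N$ is at site $0$. Let $n=\lfloor(N-1)/2\rfloor$ and $A_0=0$, and set
$$s_v=\sigma_{(2v)},\qquad A_v=s_1+\dots+s_v,\qquad 1\le v\le n .$$
Let $b$ be the largest integer in $[1,\min\{R,n\}]$ with $A_b\le Hs_b$. The value $1$ always satisfies this inequality. Define
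$$\lambda=H-b,\qquad c=\begin{cases}Hs_b-A_b,&b=R,\\0,&b<R,\end{cases}\qquad \kappa_v=\frac{A_v+c}{\lambda+v}\quad(1\le v\le b).$$

The processors of ranks $1,\dots,2b$ are called *fast*, and those of ranks $2b+1,\dots,N-1$ are called *slow*. Each receives a *key*. The fast processors of ranks $2v-1$ and $2v$ form the $v$th pair and have key $\kappa_v$. The key of a slow processor is its slack.

Since $A_v-vs_v$ is nondecreasing in $v$, we have $A_v+c-vs_v\le\lambda s_b\le\lambda s_v$ for $v\le b$. That is, $\kappa_v\le s_v$. As $\kappa_v$ is a weighted average of $\kappa_{v-1}$ and $s_v$, it follows that
$$\kappa_1\le\dots\le\kappa_b\le s_b. \tag{3.1}$$

**Definition 3.1 (Riffle).** Divide the fast and slow processors into a right group and a left group. Each group receives one member of every fast pair, and the slow processors are divided arbitrarily. Place each group on its side of site $0$, with keys nondecreasing away from $0$. Among equal keys, fast processors come first, in order of rank. The resulting arrangement is a *riffle*.

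Thus, moving away from the slowest processor, the slow processors get faster while the fast ones get slower. A riffle can be computed with $O(N\log N)$ operations.

**Theorem 3.2.** *For arbitrary positive stage times, let*
$$\Gamma=H\sum_{l>2b}\sigma_{(l)}+\sum_{v=1}^b(b+1-v)\big(\sigma_{(2v-1)}+\sigma_{(2v)}\big).$$

*(i) Every arrangement satisfies $\sum_iS_i\le\Gamma$.*

*(ii) Every riffle satisfies $\sum_iS_i\ge\Gamma-(N+H)\Delta$.*

*Consequently, in the system (2.1), every riffle satisfies*
$$H\tau_{\max}-\frac\Gamma N-E\ \le\ \min\overline C\ \le\ \overline C_{\rm riffle}\ \le\ H\tau_{\max}-\frac\Gamma N+E+\Big(1+\frac HN\Big)\Delta .$$

The last assertion follows from (i), (ii), and Proposition 2.1. If $K,M=O(N)$, a riffle is therefore within $O(\tau_{\max}\sqrt{N\log N})$ of the minimum.

### 3.2. A bound for every arrangement

We bound each $S_i$ by choosing a target $j$ in Lemma 2.2. The targets are assigned in an order-preserving way, as in one-dimensional optimal transport.

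Call an integer sequence $d_1,\dots,d_N$ *admissible* if
$$|d_l|\le R,\qquad |d_{l+1}-d_l|\le1,\qquad d_1\ge0\ge d_N .$$

**Lemma 3.3.** *For every arrangement and every admissible $d$,*
$$\sum_iS_i\le\Psi(d):=\sum_{l=1}^{N-1}\Big[H+(d_{l+1}-d_l)\big(H-\max\{|d_l|,|d_{l+1}|\}\big)\Big]\sigma_l .$$

*Proof.* The numbers $l+d_l$ are nondecreasing and lie in $[1,N]$. For $1\le i\le N-1$, define
$$j(i)=\begin{cases}0,&i<1+d_1,\\ l,&l+d_l\le i<l+1+d_{l+1},\\ N,&i\ge N+d_N.\end{cases}$$
Then $|i-j(i)|\le R$. Since $S_0=0$, we get $\sum_iS_i\le\sum_{i=1}^{N-1}L(i,j(i))$.

In $L(i,j)$, the target $j$ has coefficient $H-|i-j|$, and every other site of $[i,j]$ has coefficient $1$. There are $(d_l)_+$ indices $i$ with $j(i)<l\le i$, and $(-d_{l+1})_+$ with $i\le l<j(i)$. For $1\le l\le N-1$, the total coefficient of $\sigma_l$ is therefore
$$(d_l)_++(-d_{l+1})_++\sum_{d_l\le y\le d_{l+1}}(H-|y|).$$
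Write $m_l=\max\{|d_l|,|d_{l+1}|\}$. When $d_{l+1}-d_l$ equals $-1$, $0$, or $1$, this coefficient equals $m_l$, $H$, or $2H-m_l$, respectively. Finally, $\sigma_0=\sigma_N=0$. ∎

*Proof of Theorem 3.2(i).* Take
$$d_l=b-\#\{\text{fast sites }l'\text{ with }1\le l'<l\}. \tag{3.2}$$
This sequence is admissible. In $\Psi(d)$, every slow site has coefficient $H$. The fast sites, in their order around the ring, have coefficients
$$b,\ b-1,\ \dots,\ 1,\ 1,\ \dots,\ b-1,\ b.$$
The rearrangement inequality [8, Chapter X] gives $\Psi(d)\le\Gamma$. ∎

### 3.3. Riffles nearly attain the bound

*Proof of Theorem 3.2(ii).* Lower the slack of rank $2v-1$ to $s_v$ for each $v\le b$, keeping all positions and keys. By Lemma 2.2, no saving increases. Each slack is still at least the corresponding key.

*Step 1: notation.* We work on the right side; the left side is symmetric. Suppose it contains $m$ slow processors, with slacks $g_1\le\dots\le g_m$, so that it occupies the sites $1,\dots,b+m$. The $u$th slow processor is at the site
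$$y_u=u+v_u,\qquad v_u=\#\{v:\kappa_v\le g_u\}.$$
Put $g_0=v_0=y_0=0$, and define
$$G_u=\sum_{l=1}^ug_l,\qquad \Sigma_x=\sum_{l=1}^x\sigma_l,\qquad e_u=(\lambda+v_u)g_u-A_{v_u},\qquad \mu(g)=\min\{\lambda g,c\}.$$
The definition of $v_u$ gives
$$e_u\ge c\ \text{ if }v_u\ge1,\qquad e_u=\lambda g_u\ \text{ if }v_u=0. \tag{3.3}$$
We always have $e_u\le\lambda g_u$, because $g_u\le s_b$. We claim that
$$e_u\le\mu(g_u)+\Delta,\quad\text{except possibly for the processor of rank }2b+1. \tag{3.4}$$
It suffices to show that $e_u\le c+\Delta$.

- If $v_u<b$, this follows from $g_u<\kappa_{v_u+1}$.
- If $v_u=b=R$, then $e_u=Hg_u-A_b\le c$.
- Suppose that $v_u=b<R$ and the rank is at least $2b+2$. Then $b<n$ and $g_u\le s_{b+1}$. The maximality of $b$ gives $e_u\le Hs_{b+1}-A_b<s_{b+1}\le\Delta$.

*Step 2: a candidate lower bound.* Fix $1\le x\le b+m$, put $z=(x-b)_+$, and let
$$S_x^*=\Sigma_x-G_z+\mu(g_z).$$
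Let $k$ be the key at site $x$. Suppose that the sites $1,\dots,x$ hold $u$ slow and $v$ fast processors. Then $0\le u-z\le b-v$ and $g_u\le k$, so
$$S_x^*\le A_v+(b-v)k+\min\{\lambda k,c\}.$$
If $v\ge1$, then $A_v+c=(\lambda+v)\kappa_v\le(\lambda+v)k$, so the right side is at most $Hk$. The same bound is immediate when $v=0$. Also $k\le s_b$, so $A_v+(b-v)k\le A_b$. Hence
$$S_x^*\le Hk\qquad\text{and}\qquad S_x^*\le A_b+c. \tag{3.5}$$

*Step 3: $S_x\ge S_x^*$.* Choose a minimizer $j$ in Lemma 2.2 with $\sigma_j=\min_{[x,j]}\sigma$. Since $\sigma_0=\sigma_N=0$, we may take $0\le j\le N$. There are three cases.

(a) *The site $j$ is fast, or $x\le j\le b+m$.* Then $\sigma_j\ge k$, so $L(x,j)\ge Hk\ge S_x^*$.

(b) *The site is $j=y_u\le x$ for some $u\ge0$.* Since $\Sigma_{y_u}=G_u+A_{v_u}$,
$$L(x,y_u)=\Sigma_x+e_u-\big[G_u+(x-b-u)g_u\big]\ge\Sigma_x+e_u-G_z .$$
The inequality holds because $g$ is nonnegative and nondecreasing. It remains to check that $e_u\ge\mu(g_z)$. This follows from (3.3) if $v_u\ge1$ or $c=0$. Otherwise $b=R$ and $u=y_u\ge x-R$. Then $u\ge z$, and $e_u=\lambda g_u\ge\lambda g_z$.

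(c) *The site $j$ is a slow site on the left side, or $j=N$.* Let $g=\sigma_j$, and let $v$ be the number of fast sites between $j$ and $N$. The interval $[x,j]$ contains the other $b-v$ fast sites of the left side. Thus
$$L(x,j)\ge Hg+\sum_{v<v'\le b}(s_{v'}-g)=A_b+\big[(\lambda+v)g-A_v\big].$$
If $v\ge1$, the bracket is at least $c$, by (3.3) for the left side. If $v=0$, the bracket is nonnegative, and $R\ge j-x>b$ forces $c=0$. In both cases (3.5) gives $L(x,j)\ge S_x^*$.

*Step 4: summation.* Summing separately over fast and slow sites gives
$$\sum_{x=1}^{b+m}\Sigma_x=\sum_{v=1}^bA_v+\sum_{u=1}^m\big[G_u+A_{v_u}+(b-v_u)g_u\big].$$
Since $A_{v_u}+(b-v_u)g_u=Hg_u-e_u$, it follows that
$$\sum_{x=1}^{b+m}S_x^*=\sum_{v=1}^bA_v+H\sum_{u=1}^mg_u-\sum_{u=1}^m\big(e_u-\mu(g_u)\big).$$
Add the two sides and apply (3.4). For the exceptional processor, use $e_u\le\lambda\Delta$. The result is
$$\sum_iS_i\ge2\sum_{v=1}^bA_v+H\sum_{l>2b}\sigma_{(l)}-(N+\lambda)\Delta .$$
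In terms of the original slacks, the first two terms on the right fall short of $\Gamma$ by
$$\sum_{v=1}^b(b+1-v)\big(\sigma_{(2v-1)}-\sigma_{(2v)}\big)\le b\Delta .$$
Since $\lambda+b=H$, this proves (ii). ∎

## 4. The continuum limit

We now let the numbers of processors and stages grow in a fixed ratio $\eta$, as in [3].

**Hypothesis 4.1.** Along a sequence of machines with $N\to\infty$, the stage times are uniformly bounded, $K/N\to\eta>0$, and $H/N\to h\in[\eta,\infty)$. Moreover,
$$\max_l\big|\sigma_{(l)}-s(l/2N)\big|\to0,$$
where $s:[0,\frac12]\to[0,\infty)$ is continuous and strictly decreasing, with $s(\frac12)=0$.

In the variables of [3], one may choose the time unit so that $\tau_i=1/\alpha_i$. A time divided by $N$ is then macroscopic time, up to a constant factor. The condition on the slacks holds, for example, if the speeds are sampled from a positive continuous profile whose level sets have measure zero, and are then permuted arbitrarily.

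Let $A(\xi)=\int_0^\xi s$ and $\eta_0=\min\{\eta,\frac12\}$. Let $b_*$ be the largest $\xi\le\eta_0$ with $A(\xi)\le hs(\xi)$, and set
$$\lambda_*=h-b_*,\qquad c_*=hs(b_*)-A(b_*),\qquad \kappa(\xi)=\frac{A(\xi)+c_*}{\lambda_*+\xi}.$$
The function $A-hs$ is continuous and strictly increasing. It is negative at $0$ and positive at $\frac12$. Hence $0<b_*<\frac12$ and $b/N\to b_*$, and $c_*=0$ unless $b_*=\eta$. Also $\lambda_*>0$, because $b_*s(b_*)<A(b_*)\le hs(b_*)$.

Finally,
$$(\lambda_*+\xi)^2\kappa'(\xi)=\lambda_*s(\xi)-\big(A(\xi)-\xi s(\xi)\big)-c_*$$
is strictly decreasing and vanishes at $b_*$. Thus $\kappa$ increases strictly on $[0,b_*]$ to its maximum $\kappa(b_*)=s(b_*)$.

### 4.1. The cost of sorting

Without neighbor throttling, processor $i$ would finish at time $H\tau_i$, up to an error $E$. This is Proposition 2.1 for equal speeds. We therefore define the *mean idle time*
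$$I=\frac1N\sum_i(C_i-H\tau_i).$$
Minimizing $I$ is the same as minimizing $\overline C$. The *organ-pipe arrangement* places the processors, from slowest to fastest, at the sites $0,1,-1,2,-2,\dots$.

**Theorem 4.2.** *Assume Hypothesis 4.1. The minimum of $I/N$ over all arrangements, and its value for any choice of riffles, converge to*
$$I_{\rm opt}=2\int_0^{b_*}(\lambda_*+\xi)\,s(\xi)\,d\xi .$$
*For the organ-pipe arrangement, $I/N$ converges to*
$$I_{\rm sort}=2\int_0^{\eta_0}(h-\xi)\,s(\xi)\,d\xi .$$
*With $\varphi=(1+\sqrt5)/2$, these limits satisfy*
$$I_{\rm opt}<I_{\rm sort}\le\varphi\,I_{\rm opt}.$$
*No smaller constant is valid for all $s$, $\eta$, and $h$.*

*Proof.* By Proposition 2.1,
$$\frac IN=\frac1{N^2}\sum_i(H\sigma_i-S_i)+o(1), \tag{4.1}$$
uniformly over arrangements. Moreover,
$$\frac H{N^2}\sum_i\sigma_i\to2h\int_0^{1/2}s,\qquad \frac\Gamma{N^2}\to2h\int_{b_*}^{1/2}s+2\int_0^{b_*}(b_*-\xi)s .$$
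Theorem 3.2 now gives the first assertion.

For the organ-pipe arrangement, $\sigma_i=f(|i|/N)+o(1)$ uniformly in $|i|\le N/2$, where $f(x)=s(\frac12-x)$. Replacing $\sigma_i$ by $f(|i|/N)$ changes each saving by $o(N)$. After this replacement, for $i\ge0$, the chain $i_k=(i-K+k)_+$ minimizes every $\sigma_{i_k}$ at once. With $x=|i|/N$, we obtain
$$\frac{S_i}N=\int_0^\eta f\big((x-y)_+\big)\,dy+(h-\eta)f\big((x-\eta)_+\big)+o(1).$$
The integral of this expression over $0\le x\le\frac12$ tends to $\int_0^{\eta_0}\xi s+h\int_{\eta_0}^{1/2}s$. Together with (4.1), this gives $I_{\rm sort}$.

Next,
$$I_{\rm sort}-I_{\rm opt}=2\int_0^{b_*}(b_*-2\xi)s+2\int_{b_*}^{\eta_0}(h-\xi)s .$$
The first integral is positive because $s$ is strictly decreasing, and the second is nonnegative.

For the upper bound, let $a=A(b_*)/h$. Then $s\ge a$ on $[0,b_*]$, and $s\le a$ on the possibly empty interval $(b_*,\eta_0]$. In particular, $\int_0^{b_*}\xi s\ge ab_*^2/2$. Therefore
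$$I_{\rm opt}\ge a(2\lambda_*h+b_*^2)=a(h^2+\lambda_*^2),$$
$$I_{\rm sort}\le a(2h^2-b_*^2+\lambda_*^2)=a(h^2+2h\lambda_*).$$
With $y=\lambda_*/h$, the ratio is at most $(1+2y)/(1+y^2)$. This function has maximum $\varphi$, attained at $y=1/\varphi$.

For sharpness, take $h=\eta\le\frac12$. Choose functions $s$ as in Hypothesis 4.1 with an increasingly narrow peak at $0$, so that $s(\xi)\to1$ and $A(\xi)\to h/\varphi+\xi$ for $0<\xi<\frac12$. Then $\lambda_*\to h/\varphi$, and
$$I_{\rm opt}\to h^2(1+\varphi^{-2}),\qquad I_{\rm sort}\to h^2(1+2\varphi^{-1}).$$
The ratio tends to $\varphi$. ∎

### 4.2. Interleaving is necessary

For an arbitrary arrangement, let $d$ be given by (3.2) and set $\nu_l=b-|d_l|$. Up to one, $\nu_l$ is the number of fast processors between site $l$ and the slowest processor, counted in the direction where there are fewer.

**Theorem 4.3.** *Assume Hypothesis 4.1, and consider arrangements for which $I/N\to I_{\rm opt}$. Then*
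$$\frac1N\sum_{l\ {\rm fast}}\big|\sigma_l-s(\nu_l/N)\big|\to0, \tag{4.2}$$
$$\frac1N\sum_{l\ {\rm slow}}\big|\max\{\sigma_l,\kappa(0)\}-\kappa(\nu_l/N)\big|\to0. \tag{4.3}$$

If $\eta\ge\frac12$ or $h=\eta$, then $\kappa(0)=0$. In that case the theorem recovers all of Definition 3.1 in the limit. If $\kappa(0)>0$, it says that the processors with slack below $\kappa(0)$ precede the fast ones, but it makes no claim about their order among themselves.

*Proof.* By (4.1), $\sum_iS_i=\Gamma-o(N^2)$. Lemma 3.3 and the inequality $\Psi(d)\le\Gamma$ then give
$$\Psi(d)=\Gamma-o(N^2),\qquad \Psi(d')\ge\Psi(d)-o(N^2), \tag{4.4}$$
uniformly over admissible $d'$.

*Step 1: the fast processors.* Let $\pi$ be a weak limit point of the measures $N^{-1}\sum_{l\ \rm fast}\delta_{(\nu_l/N,\sigma_l)}$. Its marginals are $2\,d\xi$ on $[0,b_*]$ and the image of that measure under $s$. A fast site has coefficient $b-\nu_l+O(1)$ in $\Psi(d)$, so the first relation in (4.4) gives
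$$\int\xi\sigma\,d\pi=2\int_0^{b_*}\xi s(\xi)\,d\xi .$$
Write $\sigma=s(\xi')$. Then $\xi$ and $\xi'$ have the same distribution under $\pi$, and hence
$$\int\big[A(\xi')+(\xi-\xi')s(\xi')-A(\xi)\big]\,d\pi=0 .$$
Since $A$ is strictly concave, the integrand is positive unless $\xi=\xi'$. Thus $\pi$ is carried by the graph of $s$, which proves (4.2).

Let $\chi_l=1$ on the first $b$ fast sites, $\chi_l=-1$ on the last $b$, and $\chi_l=0$ elsewhere. By (4.2),
$$J_l:=\sum_{1\le l'<l}\chi_{l'}\sigma_{l'}=NA(\nu_l/N)+o(N)\quad\text{uniformly in }l. \tag{4.5}$$

*Step 2: a variation of $d$.* Fix a small $\varepsilon>0$ and let $p=\lfloor\varepsilon N\rfloor$. Let $X$ and $Y$ be disjoint subsets of $\{1,\dots,N-1\}$ with $p$ elements each. Assume that $\nu_l\ge p$ on $X$ and that $Y$ consists of slow sites. Put
$$\psi_l=\#\{l'\in X:l'<l\}-\#\{l'\in Y:l'<l\},\qquad d'=d+\psi .$$
Then $|\psi_l|\le p$ and $\psi_1=\psi_N=0$, and the increments of $d'$ lie in $\{-1,0,1\}$.

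If $\psi_l>0$, there is an $l'\in X$ with $l'<l$, and so $d_l\le d_{l'}\le b-p$. If $\psi_l<0$, there is an $l'\in X$ with $l'\ge l$, and so $d_l\ge d_{l'}\ge p-b$. Hence $|d'_l|\le b$, and $d'$ is admissible.

Define $m_l$ as in Lemma 3.3, and define $m_l'$ in the same way from $d'$. The coefficient of $\sigma_l$ in $\Psi(d')-\Psi(d)$ is
$$(\psi_{l+1}-\psi_l)(H-m_l')+|\chi_l|(m_l'-m_l).$$
The first term is nonzero at only $2p$ sites, and there $H-m_l'=\lambda+\nu_l+O(p)$. The second equals $\chi_l\psi_l$, except at fast sites that lie in $X$ or have $|d_l|\le p+1$. There are $O(p)$ such sites, and the error at each is $O(p)$. Summation by parts gives
$$\Psi(d')-\Psi(d)=\sum_{l=1}^{N-1}(\psi_{l+1}-\psi_l)\big[(\lambda+\nu_l)\sigma_l-J_{l+1}\big]+O(p^2).$$

Set
$$r_l=(\lambda_*+\nu_l/N)\big(\sigma_l-\kappa(\nu_l/N)\big).$$
By (4.5), the bracket above equals $N(r_l+c_*)+o(N)$. Using (4.4) and dividing by $Np$, we obtain
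$$\frac1p\sum_{l\in X}r_l\ \ge\ \frac1p\sum_{l\in Y}r_l-O(\varepsilon)-o(1). \tag{4.6}$$
Here the constant in $O(\varepsilon)$ is independent of $\varepsilon$ and $N$, and $o(1)$ refers to $N\to\infty$ with $\varepsilon$ fixed.

*Step 3: the slow processors.* Write $\omega$ for any nonnegative quantity with $\lim_{\varepsilon\to0}\limsup_{N\to\infty}\omega=0$.

First let $X$ consist of the $p$ fast sites with the largest $\nu_l$. By (4.2) and $\kappa(b_*)=s(b_*)$, the average of $r_l$ over $X$ is at most $\omega$. Let $Y$ consist of the $p$ slow sites with the largest $r_l$. Then (4.6) shows that $r_l\le\omega$ at all but $p$ slow sites.

Next let $Y$ consist of the sites of ranks $2b+1,\dots,2b+p$. Their slacks are at least $s(b_*)-\omega$, so $r_l\ge-\omega$ on $Y$. Among the other slow sites with $\nu_l\ge p$, let $X$ consist of the $p$ with the smallest $r_l$. Then (4.6) shows that $r_l\ge-\omega$ at all but $2p$ of the slow sites with $\nu_l\ge p$. If there are too few sites to form $X$, this conclusion holds trivially.

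Recall that $\lambda_*>0$. At all but $3p$ slow sites, we therefore have $\sigma_l\le\kappa(\nu_l/N)+\omega$, and in addition either $\sigma_l\ge\kappa(\nu_l/N)-\omega$ or $\nu_l<p$. In both cases the summand in (4.3) is at most $\omega$. The remaining summands are bounded. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (4.3). ∎

**Corollary 4.4.** *Assume Hypothesis 4.1. If $I/N\to I_{\rm opt}$, then $\sum_i|\tau_{i+1}-\tau_i|\to\infty$. If instead the $\tau_i$ are sampled at equally spaced points from a fixed function on the circle that is continuous or of bounded variation, then $\liminf I/N>I_{\rm opt}$.*

*Proof.* Suppose that $I/N\to I_{\rm opt}$. Fix levels $\theta$ and $\theta'$ with $\kappa(b_*/2)<\theta<\theta'<s(b_*)$. Given $j$, choose $j$ disjoint closed intervals of positive length in $(0,b_*/2)$.

The image of each interval under $\kappa$ contains the slacks of a positive fraction of the processors, all of them slow. By (4.3), one of these processors has $\nu_l/N$ within $o(1)$ of that interval. For large $N$, we thus obtain $j$ sites with slack below $\theta$ and distinct values of $\nu_l$. Any two are separated by a fast site, whose slack exceeds $\theta'$.

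Since $j$ is arbitrary, the number of nonoverlapping arcs across which $\tau_i$ changes by at least $\theta'-\theta$ tends to infinity. This proves the first assertion. For samples of a fixed function that is continuous or of bounded variation, the number of such arcs stays bounded. Applying the argument to subsequences proves the second assertion. ∎

## 5. Examples

**Example 1 (A small ring).** Let $N=13$, $K=8$, and $M=2$, with slacks $0,1,\dots,12$. Then $b=4$, $\lambda=6$, and $c=0$. The fast pairs $\{12,11\}$, $\{10,9\}$, $\{8,7\}$, $\{6,5\}$ have keys $\frac{11}7$, $\frac52$, $3$, $\frac{16}5$. Sending the slow slacks $1,3$ to the right and $2,4$ to the left gives the following riffle.

| site | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\sigma_i$ | 0 | 1 | 12 | 10 | 8 | 3 | 6 | 4 | 5 | 7 | 9 | 2 | 11 |
| $S_i$ | 0 | 1 | 13 | 23 | 31 | 30 | 33 | 34 | 34 | 29 | 22 | 13 | 11 |

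Its total saving is $274$. The organ-pipe arrangement gives $203$, and the upper bound is $\Gamma=290$. These numbers concern the path problem of Lemma 2.2, since $E$ is not negligible at this size.

**Example 2 (Uniformly spread stage times).** Let $s(\xi)=1-2\xi$ and $h=\eta=\frac12$. Then $b_*=1-1/\sqrt2$, so about $59\%$ of the processors are fast. Theorem 4.2 gives
$$I_{\rm opt}=\frac{\sqrt2-1}3\approx0.138,\qquad I_{\rm sort}=\frac16\approx0.167 .$$
Sorting thus causes about $21\%$ more idle time than necessary. Spacing the $\lceil\sqrt N\rceil$ slowest processors evenly around the ring is worse still. By Lemma 2.2, it makes every $S_i=o(N)$, and $I/N$ tends to its largest possible limit, $\frac14$.

**Example 3 (Long jobs).** Fix $s$ and let $\eta\to\infty$. Then $b_*\to\frac12$, so nearly all processors are fast, and the fastest sit next to the slowest. The optimal scaled saving tends to $2\int_0^{1/2}(\frac12-\xi)s$, which is the one-dimensional bound of [7]. The organ-pipe saving is $2\int_0^{1/2}\xi s$. For the function $s$ of Example 2, these values are $\frac16$ and $\frac1{12}$.

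## 6. Conclusion

For the ring model of [3] with $\beta=1$ and equal batches in the first stage, we have determined the best placement of the processors up to an explicit error. For a continuous spread of speeds, optimal machines mix slow and fast processors on a scale finer than a continuous speed profile can represent. Sorting then loses at most a factor of the golden ratio in idle time.

Several cases remain open. When $\beta<1$, the cancellation that gives every slow processor the same coefficient in Lemma 3.3 is no longer available. On lattices of higher dimension, there is no evident substitute for the order-preserving choice of targets. We also do not know the computational complexity of maximizing $\sum_iS_i$ exactly for finite $N$.

## Appendix A. Comparison functions

*Proof of Proposition 2.1.* Rescale time so that $\tau_{\max}=1$, and fix $0<\theta\le\frac12$. Each $U_{i,k}$ is nondecreasing, and its derivative vanishes whenever it is at least $\min_{|j-i|\le1}U_{j,k-1}$. Hence
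$$0\le U_{i,k}\le U_{j,k-1}\le M\qquad\text{for }|j-i|\le1. \tag{A.1}$$

*Upper bound.* Let $B_k(t)=(1-e^{k\theta^2-\theta t})_+$. For $0<\tau\le1$ we have $1-\theta\tau\ge e^{-\theta\tau-\theta^2}$. It follows that
$$B_k(t)+\tau B_k'(t)\le B_{k-1}(t+\tau)\qquad\text{for }t\ne k\theta. \tag{A.2}$$
Define $V_{i,0}=M$ and
$$V_{i,k}(t)=\int_0^MB_k\big(t-W_{i,k}(p)\big)\,dp,\qquad k\ge1 .$$
Then $V_{i,k}(0)=0$. Since $W_{i,k}'\ge\tau_i$ almost everywhere and $\int B_k'=1$, we have $\tau_i\dot V_{i,k}\le1$.

For $k\ge2$ and $|j-i|\le1$, extending a chain by one site gives $W_{i,k}(p)\ge\tau_i+W_{j,k-1}(p)$. By (A.2),
$$V_{i,k}+\tau_i\dot V_{i,k}\le V_{j,k-1}.$$
This also holds for $k=1$, because $B_0\le1$. Thus $V$ is a subsolution of (2.1). Scalar comparison and induction on $k$ give $V_{i,k}\le U_{i,k}$. Therefore
$$M-U_{i,K}(t)\le Me^{K\theta^2-\theta(t-W_i)},\qquad\text{and so}\qquad C_i\le W_i+K\theta+\ell/\theta .$$

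*Lower bound.* Take a chain attaining $W_i$. Write $y_k=U_{i_k,k}$, $y_0=M$, and $\hat\tau_k=\tau_{i_k}$, and let $\hat\tau_j$ be the largest of these stage times. By (2.1) and (A.1),
$$\hat\tau_k\dot y_k\le\min\{1,\,y_{k-1}-y_k\}.$$
For constants $a,a'\ge0$, scalar comparison on $t\ge0$ gives
$$y_{k-1}\le a+a'e^{\theta t}\quad\Longrightarrow\quad y_k\le a+\frac{a'e^{\theta t}}{1+\theta\hat\tau_k}. \tag{A.3}$$
Starting from $y_0\le Me^{\theta t}$, we obtain $y_j\le\frac12e^{\theta(t-t_0)}$, where
$$\theta t_0=\sum_{k\le j}\log(1+\theta\hat\tau_k)-\log(2M).$$
Since $\dot y_j\le1/\hat\tau_j$ and $y_j(0)=0$, it follows that $y_j(t)\le\frac12+(t-t_0)_+/\hat\tau_j$, whatever the sign of $t_0$.

Set $t_1=t_0+(M-2)\hat\tau_j$. Then $y_j\le M-\frac32$ for $0\le t\le t_1$, and $y_j\le M$ at all times. Hence
$$y_j(t)\le M-\tfrac32+\tfrac32e^{\theta(t-t_1)}\qquad\text{for }t\ge0 .$$
Apply (A.3) to the remaining stages and evaluate at $t=C_i$, where $y_K=M-1$. This gives
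$$\theta C_i\ge\theta(M-2)\hat\tau_j+\sum_{k=1}^K\log(1+\theta\hat\tau_k)-\log(6M).$$
Since $\log(1+x)\ge x-x^2$ for $x\ge0$, we conclude that $C_i\ge W_i-2-K\theta-\ell/\theta$.

Finally, choose $\theta=\min\{\frac12,\sqrt{\ell/K}\}$. Then $K\theta\le\sqrt{K\ell}$ and $\ell/\theta\le\sqrt{K\ell}+2\ell$. Since $\ell\ge2$, both errors are at most $2\sqrt{K\ell}+3\ell$. ∎
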